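# The Price of Greed in CART Random Forests: Golden-Ratio Bounds and a Near-Optimal Split Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CART tree picks each split for its immediate gain, whereas a forest is judged by the error of an average. Mei, Fan, Leng and Lv (2026) showed by a depth-two example that these goals can conflict. We determine how large the conflict can be. The *price of greed* is the approximation error of the population CART forest divided by the least error achievable by any split policy with the same depth, forest size and feature subsampling. In the sparse linear midpoint model, we bound this price by an absolute constant. Its worst-case value is exactly the golden ratio $(1+\sqrt5)/2$ when features are not subsampled. The same holds at every subsampling rate when the nonzero coefficients are within a factor of two in magnitude. For equal magnitudes the value is $16/13$. We also find the sharp constants for every finite number of trees. Finally, we solve the ensemble-design problem without subsampling up to two levels of depth. Multiplying the gain of each feature by a uniform weight, drawn once per tree, gives a forest whose approximation error at depth $\ell+2$ is at most that of any midpoint forest of the same size and depth $\ell$.

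## 1. Introduction

Random forests (Breiman 2001) average many trees, each grown by the CART rule on randomly drawn subsets of features. The rule was designed for a single tree. It ignores the other trees in the ensemble, although a feature that one tree resolves poorly may be resolved well by the rest.

Mei et al. (2026) made this observation precise by treating tree growth as a stochastic control problem. The random feature subset at a node is a *mask* of feasible actions, and the split rule is a policy. The forest objective is a quadratic functional of the law of the terminal split counts. They proved that CART need not minimize this objective. Their example has two equal coefficients, no noise, depth two and at least $15$ trees, and their perturbation lowers the objective by at most about $0.1\%$.

This leaves two questions. Can the gap grow with the depth or the number of informative features? Which policy should be used instead? We address both for the objective of that example, the approximation error of the forest.

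Our first main result is a lower bound on the error of every split policy in terms of the error of CART. The competing policy may know the regression function and may treat different cells differently. Our second main result is a family of examples attaining the bound. The policy that beats CART in these examples needs no knowledge of the model, and our third main result shows that it is nearly optimal in every linear model. The contributions are as follows.

- We find the exact worst-case price of greed for every forest size, either without subsampling or with comparable coefficients (Theorems 1 and 3). For equal coefficients, CART is always optimal with two trees and can be suboptimal with three.
- For arbitrary coefficients under subsampling, we bound the price by a constant free of all model parameters (Theorem 2). We do not obtain the sharp constant in this case.
- We show that uniform random feature weights, given two extra levels, match every midpoint forest (Theorem 4). No fixed number of extra levels suffices for CART.

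### 1.1. Related works

The closest work is Mei et al. (2026), whose risk formula builds on Mei et al. (2024). The bias of particular randomized forests has been studied by Biau (2012), Arlot and Genuer (2014) and Klusowski (2021), and we follow Klusowski in working with binary expansions. Tan et al. (2022) give lower bounds for single trees in additive models. Soonaye et al. (2026) use the split-count chain of population CART to bound feature importances. None of these works bounds the ratio between a CART forest and the best forest.

Curth et al. (2024) and Liu and Mazumder (2024) report that randomization can reduce bias. For ensembles of forward selection under orthogonal designs, Chen et al. (2025) prove that feature subsampling can reduce training error. Theorem 1 limits the size of this effect for midpoint forests.

Several of our tools have precedents. Single-tree optimality of CART is a version of the optimality of serving the longest connected queue (Tassiulas and Ephremides 1993) and of greedy balanced allocation (Azar et al. 1999). We include a short proof and do not claim the idea. Multiplying split gains by tree-level random weights was proposed as a heuristic by Maudes et al. (2012); what we add is the weight distribution for each forest size and the optimality guarantee. The form of that guarantee was suggested by Szegedy's (2006) theorem that priority sampling (Duffield et al. 2007) is optimal up to one extra sample. Its proof uses a quantile identity familiar from marginal-distribution choice models (Natarajan et al. 2009) and a replace-one argument in the style of Bousquet and Elisseeff (2002).

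Section 2 sets up the problem. Section 3 bounds the price of greed. Section 4 studies random feature weights and gives the extremal examples. Section 5 discusses what remains open. The proofs are in the Supplementary Material.

## 2. Model and terminal-law formulation

### 2.1. Split policies and approximation error

Let $X$ be uniform on $[0,1]^d$, and let
$$
\mu(x)=\mathbb E[Y\mid X=x]=\sum_{j\in S}\beta_jx_j,\qquad S=\{1,\dots,s\},\qquad \beta_j\ne0 .
$$
Trees are complete binary trees of depth $\ell$. Each node receives an independent mask, uniform among the subsets of $\{1,\dots,d\}$ of size $m=\lceil\gamma d\rceil$. Its cell is halved along a coordinate in the mask. As in Mei et al. (2026), we assume $s<m\le d$.

A *policy* chooses the coordinate as a function of the node, the masks at the same and all shallower levels, and a random seed independent of the masks. The population CART policy $\pi_{\rm gr}$ chooses a coordinate in the mask with the largest impurity decrease, or *gain*, and breaks ties uniformly. The gain is $\beta_j^24^{-k}/16$ if $j\in S$ has been split $k$ times above the node. It is zero for $j\notin S$.

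For a tree $\mathcal T$, let $\mu_{\mathcal T}$ be the leafwise average of $\mu$. For $B$ independent trees grown by $\pi$, the normalized approximation error is
$$
\mathcal R_{\ell,B}(\pi):=12\,\mathbb E\Big\|\mu-\frac1B\sum_{b=1}^B\mu_{\mathcal T_b}\Big\|_{L^2}^2 .
$$
We allow $B=\infty$, where the average is $\mathbb E\mu_{\mathcal T}$, and we write $\lambda:=1/B$. The *price of greed* is
$$
\mathrm{PG}:=\frac{\mathcal R_{\ell,B}(\pi_{\rm gr})}{\inf_\pi\mathcal R_{\ell,B}(\pi)} .
$$
Suppose that $\mathbb EY^2<\infty$ and that the leaf means are estimated from an independent sample of growing size. There are finitely many trees of depth $\ell$, so the mean squared error tends to $\mathcal R_{\ell,B}(\pi)/12$ uniformly in $\pi$. Thus $\mathrm{PG}$ is also the large-sample ratio of mean squared errors at fixed depth.

### 2.2. Reduction to unresolved digits

Let $N_j$ be the number of splits along $j$ on the branch of an independent uniform test point. A *digit* is a pair $v=(j,k)$ with $j\in S$ and $k\ge0$. It stands for the $(k+1)$th binary digit of $x_j$, and it is *unresolved* if $N_j\le k$. Define its weight and its probability of being unresolved by
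$$
w_{jk}:=\tfrac34\beta_j^24^{-k},\qquad F^\pi_{jk}:=\mathbb P_\pi(N_j\le k).
$$
With $\omega(z):=\lambda z+(1-\lambda)z^2$ and $N'$ an independent copy of $N$, set
$$
\mathcal J_{\ell,B}(\pi):=\sum_vw_v\,\omega(F_v^\pi)
=\sum_{j\in S}\beta_j^2\Big(\lambda\,\mathbb E\,4^{-N_j}+(1-\lambda)\,\mathbb E\,4^{-\max\{N_j,N_j'\}}\Big). \tag{1}
$$
The last expression is the zero-noise terminal-law objective of Mei et al. (2026).

**Proposition 1 (Projection bound).** *For every policy, $\mathcal R_{\ell,B}(\pi)\ge\mathcal J_{\ell,B}(\pi)$. Equality holds if the law of the split counts does not depend on the test point. The same is true for any law on finite midpoint trees.*

Proposition 1 lets us work with (1) throughout. Equality holds for CART and for the weighted policy of Section 4, and the inequality covers competitors that depend on the location of the cell.

## 3. Lower bounds for all policies and the price of greed

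### 3.1. Optimality for a single tree

**Proposition 2 (Threshold dominance).** *For every policy $\pi$ and every continuous nondecreasing function $\psi$ with $\psi(0)=0$,*
$$
\sum_v\psi(w_v)F_v^{\pi_{\rm gr}}\le\sum_v\psi(w_v)F_v^{\pi}.
$$

Taking $\psi(w)=w$ gives $\mathrm{PG}=1$ when $B=1$. Any loss therefore comes from the quadratic part of $\omega$, which rewards leaving different digits unresolved in different trees.

### 3.2. Sharp constants

From now on $2\le B\le\infty$. Let $H$ be the distribution function of the uniform law on $[\lambda,2-\lambda]$, and put
$$
\Sigma(c):=(1-\lambda)\sum_{i\ge0}4^iH(4^{-i}c)^2 .
$$
Let $c_B$ and $\bar c_B$ be the unique solutions in $[\lambda,2-\lambda]$ of
$$
c_B+3\Sigma(c_B)=1,\qquad \sum_{i\ge0}H(4^{-i}\bar c_B)=1, \tag{2}
$$
and define
$$
\rho_B:=\frac1{c_B},\qquad \bar\rho_B:=\frac4{1+3\bar c_B-3\Sigma(\bar c_B)} .
$$
For $B=\infty$ the equations in (2) read $c_B+c_B^2=1$ and $\bar c_B=3/2$. Appendix A.1 shows that $\rho_B\le(1+\sqrt5)/2$ for every $B$.

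**Table 1.** Worst-case price of greed.

| $B$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $\rho_B$ | $6/5$ | $9/7$ | $4/3$ | $15/11$ | $(1+\sqrt5)/2$ |
| $\bar\rho_B$ | $1$ | $160/159$ | $320/311$ | $64/61$ | $16/13$ |

**Theorem 1 (Golden-ratio bound).** *The following hold for all $d$, $s$ and $\ell$.*

*(i) If $m=d$, or if $\max_{j\in S}|\beta_j|\le2\min_{j\in S}|\beta_j|$, then $\mathrm{PG}\le\rho_B$.*

*(ii) If all $|\beta_j|$, $j\in S$, are equal, then $\mathrm{PG}\le\bar\rho_B$.*

Theorem 3 shows that neither constant can be lowered. The case $m=d$ places no condition on the coefficients, and a policy with full masks can simulate smaller ones. Hence no feature subsampling scheme improves the approximation error of unsubsampled CART by more than the golden ratio. When the digit weights are distinct, unsubsampled CART is deterministic, so one greedy tree is within this factor of every midpoint forest of the same depth.

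### 3.3. Arbitrary coefficients under feature subsampling

The proof of Theorem 1 uses the fact that, under its hypotheses, CART resolves heavier digits at least as often as lighter ones. This can fail when the coefficients are far apart, because a strong feature may be offered too rarely. The price of greed nevertheless stays bounded.

**Theorem 2 (Universal bound).** *For all $d$, $s$, $m$, $\ell$, $B$ and all coefficients, $\mathrm{PG}\le1600$.*

We have not optimized this constant. The theorem rules out any example in which the gap grows with the dimension, the depth or the spread of the coefficients. Its main ingredient is Lemma 2, which shows that weak features delay a strong feature at most twice as much as they delay an intermediate one.

**Remark 1 (Role of linearity).** No such bound follows from the count-state and shifted-count assumptions of Mei et al. (2026) alone. Let $\epsilon_k(z)=\pm1$ encode the $(k+1)$th binary digit of $z$, and take $\mu(x)=\sum_{j\in S}\beta_j\sum_kr^{k/2}\epsilon_k(x_j)$ with $0<r<1$. The midpoint gains $\beta_j^2r^{N_j}$ satisfy both assumptions. Let $m=d$, $\ell=s-1$ and $B=\infty$, let distinct coefficients tend to $1$, and let $r\to0$. The squared error of CART tends to $1$. Omitting one uniformly chosen informative feature and splitting the others once gives the limit $1/s$.

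## 4. Random feature weights and the ensemble-design problem

Let $\xi$ be uniform on $[\lambda,2-\lambda]$. Integrating its quantile function gives
$$
\omega(z)=\min\{\mathbb E[\xi\mathbf 1_A]:\mathbb P(A)=z\}, \tag{3}
$$
where the minimum is attained by a lower-tail event of $\xi$. The forest cost of a digit is thus a single-tree cost with a random multiplier. This suggests the following policy.

**Definition 1 (Weighted CART).** The policy $\pi_{\rm wt}$ draws independent weights $\xi_1,\dots,\xi_d$, uniform on $[1/B,\,2-1/B]$, once for each tree. At every node it chooses a coordinate $j$ in the mask that maximizes $\xi_j$ times the gain of $j$, and breaks ties uniformly.

The same terminal law results from drawing each action from its conditional distribution given the branch history and the current mask. Our examples therefore also apply within the policy class of Mei et al. (2026).

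### 4.1. Extremal examples

**Theorem 3 (Sharpness at every subsampling rate).** *Fix $B$, $\gamma\in(0,1]$, $\varepsilon>0$ and an integer $L\ge0$. There are a depth $\ell$ and a model with subsampling rate $\gamma$ and $\max_{j\in S}|\beta_j|\le(1+\varepsilon)\min_{j\in S}|\beta_j|$ such that*
$$
\mathcal R_{\ell+L,B}(\pi_{\rm gr})\ge(\rho_B-\varepsilon)\,\mathcal R_{\ell,B}(\pi_{\rm wt}).
$$
*The same holds for a model with equal coefficients, with $\bar\rho_B$ in place of $\rho_B$.*

With $L=0$, Theorem 3 matches both parts of Theorem 1. The worst models have many nearly equal coefficients. CART then leaves almost the same digits unresolved in every tree, and subsampling at a fixed rate does little to change this. Exactly equal coefficients are less costly because random tie-breaking supplies some of the missing diversity.

### 4.2. Near-optimality in every linear model

**Theorem 4 (Two extra levels suffice).** *Run $\pi_{\rm wt}$ with $m=d$. For all coefficients, all $\ell$ and $B$, and every policy $\pi$ with any mask size,*
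$$
\mathcal R_{\ell+2,B}(\pi_{\rm wt})\le\mathcal R_{\ell,B}(\pi).
$$
*The right side may be replaced by the error of $B$ independent copies of any random midpoint tree with at most $2^\ell$ leaves.*

For $B=\infty$, the competitor in Theorem 4 can be any convex combination of such trees. The weighted policy has no tuning parameter and solves no Bellman equation. Its weights depend only on the forest size, and their range widens from the single point $1$ for one tree to $[0,2]$ for an infinite forest.

## 5. Discussions

In the linear midpoint model, the suboptimality of CART found by Mei et al. (2026) can reach the golden ratio and never exceeds an absolute constant. Without subsampling, random feature weights remove it at the cost of two levels.

Two quantitative questions remain. For arbitrary coefficients under subsampling, we place the worst-case price only between $(1+\sqrt5)/2$ and $1600$, and we conjecture that the lower value is correct. We also do not know whether one extra level suffices in Theorem 4.

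Our results concern population gains and approximation error. They do not limit the reduction in sampling variance that randomization provides. Two extra levels also quadruple the number of leaves, which matters in small samples.

---

# Supplementary Material

## Appendix A. Technical preparation and results

### A.1. The constants

The definition of $H$ gives
$$
H(z/4)\le H(z)/4\quad(0\le z\le2-\lambda),\qquad
\omega'(H(z))=\operatorname{median}\{\lambda,z,2-\lambda\}. \tag{A.1}
$$
Both left sides in (2) are continuous and strictly increasing on $[\lambda,2-\lambda]$. The first equals $\lambda$ at $c=\lambda$ and exceeds $1$ at $c=1$. The second is at most $2/3$ at $c=1$ and at least $1$ at $c=2-\lambda$. Hence both solutions exist and are unique.

For $c\le1$ we have $H(c)\le c/2$, so (A.1) yields $3\Sigma(c)\le c^2$. Thus $c_B+c_B^2\ge1$, which gives $\rho_B\le(1+\sqrt5)/2$. In particular,
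$$
\lambda\le\tfrac12<c_B<1<\bar c_B\le2-\lambda. \tag{A.2}
$$

### A.2. An auxiliary backlog problem

Fix a target $\mathbf k\in\mathbb Z^s$. The *backlog* $Q_{t,j}$ is $k_j$ minus the number of splits along $j$ in the first $t$ steps of the test branch. Write $Q_j=Q_{\ell,j}=k_j-N_j$, let $e_j$ be the $j$th unit vector, and define
$$
V(\mathbf k):=\inf_\pi\mathbb E_\pi\sum_{j\in S}(Q_j)_+,\qquad
\nabla_jV(\mathbf k):=V(\mathbf k)-V(\mathbf k-e_j).
$$
The value $V(\mathbf k)$ depends only on the positive parts of the $k_j$. A policy is *longest-first for $\mathbf k$* if, whenever the mask meets $S$, it chooses an informative coordinate of largest backlog in the mask.

For $x>0$, put $k_j(x):=\lfloor\log_4(w_{j0}/x)\rfloor+1$. After $n$ splits along $j$, its backlog is $\lfloor\log_4(w_{jn}/x)\rfloor+1$. This is the same nondecreasing function of the gain for every $j$. Therefore
$$
\pi_{\rm gr}\text{ is longest-first for }\mathbf k(x),\text{ for every }x>0. \tag{A.3}
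$$
Also, $(k_j(x)-N_j)_+$ counts the unresolved digits of $j$ with weight at least $x$.

**Lemma 1 (Longest-first optimality).** *(i) Every longest-first policy attains $V(\mathbf k)$. (ii) If $k_i\ge k_j$, then $\nabla_iV(\mathbf k)\ge\nabla_jV(\mathbf k)\ge0$. (iii) Under every longest-first policy, $\mathbb P(Q_j\ge1)\le\nabla_jV(\mathbf k)$.*

**Lemma 2 (Interference).** *If $a\ne b$, then $\nabla_a\nabla_bV(\mathbf k)\ge0$. If $a,a',b$ are distinct and $k_a\ge k_{a'}\ge k_b$, then*
$$
\nabla_a\nabla_bV(\mathbf k)\le2\,\nabla_{a'}\nabla_bV(\mathbf k).
$$

**Lemma 3 (Monotonicity).** *Under either hypothesis of Theorem 1(i), $w_v>w_{v'}$ implies $F_v^{\pi_{\rm gr}}\le F_{v'}^{\pi_{\rm gr}}$.*

**Lemma 4 (Tracking).** *Let $K$ be a positive integer with $k_j\le K$ for all $j$. Every longest-first policy for $\mathbf k$ satisfies*
$$
\mathbb E\sum_{j\in S}|N_j-(k_j)_+|\le\Big|\ell-\sum_{j\in S}(k_j)_+\Big|+\frac{2K}{\gamma^2}.
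$$

These lemmas and the two propositions are proved in Appendix C.

## Appendix B. Proofs of main results

### B.1. Proof of Theorem 1

We write the CART probabilities as a mixture of threshold patterns and expand the objective around a smoothed version of this mixture. Proposition 2 controls the linear term, and the quadratic term is bounded one coordinate at a time.

Write $F=F^{\pi_{\rm gr}}$, $\mathcal J=\mathcal J_{\ell,B}$ and $\|g\|^2=\sum_vw_vg_v^2$. Take $c=c_B$ in part (i) and $c=\bar c_B$ in part (ii). By (A.2), $H(4c)=1$.

**Step 1: A random threshold.** Let $\zeta$ be uniform on $(0,1)$ and let $I:=\{v:F_v>\zeta\}$, so that $\mathbb P(v\in I)=F_v$. The set $I$ contains every digit $(j,k)$ with $k\ge\ell$. Let $\tau$ be the largest weight in $I$. By Lemma 3, $I$ contains every digit lighter than $\tau$.

**Step 2: Expansion of the objective.** Put $f_v:=\mathbb EH(c\tau/w_v)$. Since $\omega'$ is affine, (A.1) gives $w_v\omega'(f_v)=\psi(w_v)$, where
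$$
\psi(w):=\mathbb E\operatorname{median}\{\lambda w,\ c\tau,\ (2-\lambda)w\}.
$$
This function satisfies the conditions of Proposition 2. Expanding $\omega$ around $f_v$ therefore yields
$$
\begin{aligned}
\mathcal J(\pi)-\mathcal J(\pi_{\rm gr})
&=\sum_v\psi(w_v)(F_v^\pi-F_v)+(1-\lambda)\big(\|F^\pi-f\|^2-\|F-f\|^2\big)\\
&\ge-(1-\lambda)\|F-f\|^2 .
\end{aligned}\tag{B.1}
$$

**Step 3: One coordinate.** Let $h_v:=\mathbf 1\{v\in I\}-H(c\tau/w_v)$, and let $(I',\tau',h')$ be an independent copy of $(I,\tau,h)$. Then
$$
\|F-f\|^2=\mathbb E\sum_vw_vh_vh'_v,\qquad \|F\|^2=\mathbb E\sum_{v\in I\cap I'}w_v. \tag{B.2}
$$
Define
$$
\Omega(y):=(1-H(cy))^2+\sum_{i\ge1}4^iH(4^{-i}cy)^2,\qquad1\le y\le4 .
$$
Let $\Omega^*=\max_{[1,4]}\Omega$ in part (i) and $\Omega^*=\Omega(1)$ in part (ii).

Fix $j$. Let $u$ and $u'$ be its largest weights in $I$ and $I'$, and assume without loss of generality that $u\le u'$. The digits of $j$ in $I\cap I'$ have total weight $4u/3$. We claim that
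$$
\sum_kw_{jk}h_{jk}h'_{jk}\le u\,\Omega^*. \tag{B.3}
$$

If $\tau>4u$, then $4u$ is not a weight of $j$. In that case $u=w_{j0}$ and $h_{jk}=0$ for all $k$, so (B.3) holds. The same applies if $\tau'>4u'$.

Otherwise $y=\tau/u$ and $y'=\tau'/u'$ lie in $[1,4]$. In part (ii), symmetry between the coordinates gives $y=y'=1$. At a digit of $j$ with weight $4^iu$, the value of $h$ is
$$
0\quad(i<0),\qquad 1-H(cy)\quad(i=0),\qquad -H(4^{-i}cy)\quad(i\ge1),
$$
and similarly for $h'$. If $u=u'$, the Cauchy–Schwarz inequality bounds the sum in (B.3) by $u\sqrt{\Omega(y)\Omega(y')}$.

Suppose that $u'=4^nu$ with $n\ge1$. Digits lighter than $u'$ contribute zero, and the digit of weight $u'$ contributes a nonpositive amount. By (A.1), the heavier digits contribute at most
$$
u\sum_{i\ge1}4^{i+n}H(4^{-i-n}cy)H(4^{-i}cy')
\le u\sum_{i\ge1}4^iH(4^{-i}cy)H(4^{-i}cy')
\le u\sqrt{\Omega(y)\Omega(y')}.
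$$
This proves (B.3).

**Step 4: Evaluation of the constants.** Summing (B.3) over $j$ and using (B.2) gives $\|F-f\|^2\le\frac34\Omega^*\|F\|^2$. Since $\|F\|^2\le\mathcal J(\pi_{\rm gr})$, (B.1) becomes
$$
\mathcal J(\pi)\ge\Big(1-\tfrac34(1-\lambda)\Omega^*\Big)\mathcal J(\pi_{\rm gr}). \tag{B.4}
$$
From $c=\lambda+2(1-\lambda)H(c)$ and $H(4c)=1$ we obtain
$$
(1-\lambda)\Omega(1)=1-c+\Sigma(c),\qquad(1-\lambda)\Omega(4)=4\Sigma(c).
$$
In part (ii), the factor in (B.4) is therefore $1/\bar\rho_B$.

In part (i), both quantities equal $\frac43(1-c_B)$ by (2). On $[1,4]$, each term of $\Omega$ is a multiple of the squared positive part of an affine function. So $\Omega$ is convex, its maximum is at an endpoint, and the factor in (B.4) is $c_B$. Proposition 1 converts both bounds to $\mathcal R_{\ell,B}$. ∎

### B.2. Proof of Theorem 2

We compare the $j$th strongest feature with a system containing only the $16j$ strongest features. Lemma 2 controls the effect of the others, and Hardy's inequality sums the resulting bounds.

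Order the features so that $|\beta_1|\ge\dots\ge|\beta_s|$. Fix a policy $\pi$, and define
$$
g_j(x):=\mathbb P_\pi(w_{j,N_j}\ge x),\qquad A_j(x):=\nabla_jV(\mathbf k(x)),
$$
with $g_j=A_j=0$ for $j>s$. By (A.3) and Lemma 1, $A_j(x)$ is nonincreasing in $j$, and
$$
\mathbb P_{\pi_{\rm gr}}(w_{j,N_j}\ge x)\le A_j(x)\le\mathbf 1\{x\le w_{j0}\}. \tag{B.5}
$$

**Step 1: Removing the weak features.** Fix $j\le s$ and $x\le w_{j0}$, and put $n=16j$. Let $\mathbf k$ be the positive part of $\mathbf k(x)$. Let $\mathbf k^\circ$ be obtained from $\mathbf k$ by setting the entries beyond $n$ to zero.

If $n<s$, pass from $\mathbf k^\circ$ to $\mathbf k$ by unit increments in coordinates $b>n$. Lemma 2 applies to each increment with $(a,a')=(j,n)$. Summing over the increments gives
$$
A_j(x)\le\nabla_jV(\mathbf k^\circ)+2A_n(x).
$$
This also holds if $n\ge s$, since then $\mathbf k^\circ=\mathbf k$.

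**Step 2: Comparison with $\pi$.** Put $\mathbf k^i=\mathbf k^\circ+e_1+\dots+e_i$ for $0\le i<j$. For $i\ge1$, Lemma 1(ii) and the first part of Lemma 2 give
$$
V(\mathbf k^i)-V(\mathbf k^{i-1})=\nabla_iV(\mathbf k^i)\ge\nabla_jV(\mathbf k^i)\ge\nabla_jV(\mathbf k^\circ).
$$
Also $V(\mathbf k^\circ)\ge\nabla_jV(\mathbf k^\circ)$. Hence $j\,\nabla_jV(\mathbf k^\circ)\le V(\mathbf k^{j-1})$.

We bound the last value by running $\pi$. We have $\mathbb E_\pi(k_i(x)-N_i)_+=\sum_{r\ge0}g_i(4^rx)$, and $k_i+1=k_i(x/4)$ for $i<j$. It follows that
$$
A_j(x)\le2A_{16j}(x)+\frac1j\sum_{i\le16j}\sum_{r\ge0}g_i(4^rx)+\frac1j\sum_{i\le j}g_i(x/4). \tag{B.6}
$$
By (B.5), this holds for $x>w_{j0}$ as well.

**Step 3: Summation.** Let $a_j$ and $b_j$ be the $L^2(0,\infty)$ norms of $A_j$ and $g_j$. Let $\bar b_n$ be the average of the $n$ largest $b_j$. The norm of $g_i(4^r\,\cdot)$ is $2^{-r}b_i$ for every integer $r$, so (B.6) gives
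$$
a_j\le2a_{16j}+32\,\bar b_{16j}+2\,\bar b_j .
$$
The sequences $a$ and $\bar b$ are nonnegative and nonincreasing. Every such sequence $z$ satisfies $\sum_jz_{16j}^2\le\frac1{16}\sum_jz_j^2$. Hence
$$
\|a\|_2\le\tfrac12\|a\|_2+10\|\bar b\|_2 .
$$
Hardy's inequality (Hardy et al. 1952, Theorem 326) states that the running averages of a nonnegative sequence have at most twice its $\ell^2$ norm. Since $\|a\|_2$ is finite by (B.5), we conclude that $\|a\|_2\le40\|b\|_2$.

Finally,
$$
\|b\|_2^2=\sum_j\mathbb E_\pi\min\{w_{j,N_j},w_{j,N_j'}\}=\tfrac34\mathcal J_{\ell,\infty}(\pi),
$$
and (B.5) gives $\frac34\mathcal J_{\ell,\infty}(\pi_{\rm gr})\le\|a\|_2^2$ in the same way. Thus $\mathcal J_{\ell,\infty}(\pi_{\rm gr})\le1600\,\mathcal J_{\ell,\infty}(\pi)$. Because $\mathcal J_{\ell,B}=\lambda\mathcal J_{\ell,1}+(1-\lambda)\mathcal J_{\ell,\infty}$, Propositions 1 and 2 finish the proof. ∎

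### B.3. Proof of Theorem 3

We let the number of features grow while the number of splits per feature stays bounded on average. Lemma 4 then shows that the masks have a negligible effect on both policies.

Take $(c,\eta)=(c_B,1)$ for the first claim and $(c,\eta)=(\bar c_B,0)$ for the second. Put $f_i=H(4^{-i}c)$ and $\alpha=\sum_{i\ge0}f_i$. By (A.2), $0<\alpha<1$ in the first case, and $\alpha=1$ in the second.

Fix $K\ge2$, and let $c^{(K)}\in[c,2-\lambda]$ solve
$$
\sum_{0\le i<K}H(4^{-i}c^{(K)})=\alpha .
$$
If $B<\infty$, then $c^{(K)}=c$ for large $K$. If $B=\infty$, then $c^{(K)}=c/(1-4^{-K})$. Consider the models with
$$
d=\lceil(s+1)/\gamma\rceil,\qquad \ell=Ks-\lceil\alpha s\rceil,\qquad w_{j0}=4^{K-1}(1+\eta j/s^2),
$$
and let $s\to\infty$. The weights are at most $4^K$, and $\omega$ is $2$-Lipschitz on $[0,1]$. So replacing $N$ by another count vector $\tilde N$ changes (1) by at most $2\cdot4^K\,\mathbb E\sum_j|N_j-\tilde N_j|$.

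**CART.** Let $x$ be the $\ell$th largest digit weight. The vector $\mathbf k(x)$ has $\lceil\alpha s\rceil$ entries equal to $K-1$ and the others equal to $K$, so its sum is $\ell$. By (A.3) and Lemma 4, applied at depth $\ell+L$, we have $\mathbb E\sum_j|N_j-k_j(x)|\le L+2K/\gamma^2$. Therefore
$$
\frac1s\mathcal J_{\ell+L,B}(\pi_{\rm gr})\to\alpha+\sum_{i\ge1}4^{-i}=\alpha+\frac13. \tag{B.7}
$$

**Weighted CART.** Given the feature weights, the argument for (A.3) shows that $\pi_{\rm wt}$ is longest-first for
$$
k_j=\big\lfloor\log_4(\xi_jw_{j0}/c^{(K)})\big\rfloor+1 .
$$
These targets are independent. They are at most $K$ for large $s$, because $4c^{(K)}>2$. For $0\le i<K$,
$$
\mathbb P(k_j\le K-1-i)=H(4^{-i}c^{(K)})+O(1/s).
$$
Thus $\mathbb E(k_j)_+=K-\alpha+O(1/s)$ and $\mathbb E|\ell-\sum_j(k_j)_+|=O(\sqrt s)$. Lemma 4 now gives
$$
\frac1s\mathcal J_{\ell,B}(\pi_{\rm wt})\to\frac13+\sum_{0\le i<K}4^i\omega\big(H(4^{-i}c^{(K)})\big).
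$$
As $K\to\infty$, the right side tends to $\frac13+\sum_i4^i\omega(f_i)$. Whenever $f_i>0$, we have $4^i(\lambda+2(1-\lambda)f_i)=c$. This limit therefore equals
$$
\tfrac13+\alpha c-\Sigma(c). \tag{B.8}
$$

For $c=c_B$, (B.8) equals $(\alpha+\frac13)c_B$ by (2). For $c=\bar c_B$, it equals $\frac43/\bar\rho_B$. Divide (B.7) by (B.8), choose first $K$ and then $s$ large, and apply the equality case of Proposition 1. ∎

### B.4. Proof of Theorem 4

Identity (3) gives an upper bound for the weighted policy and a lower bound for its competitor. The two differ because the cutoff score depends on the weights, and we show that this dependence costs less than two splits.

Let $n=\ell+2$. Give digit $(j,k)$ the score $\xi_jw_{jk}$, and let $T_1>T_2>\cdots$ be the ordered scores, which are almost surely distinct. Let $J_r$ be the coordinate that holds $T_r$, and put $T=T_n$.

**Step 1: The two bounds.** With full masks, $\pi_{\rm wt}$ resolves exactly the $n$ digits of highest score. Applying (3) to the event that a given digit is unresolved yields
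$$
\mathcal J_{n,B}(\pi_{\rm wt})\le\mathbb E\sum_{r>n}T_r=\mathbb E\sum_{j,k}\min\{\xi_jw_{jk},T\}-n\,\mathbb ET .
$$
Let $\xi'$ be an independent weight, and let $A$ be its lower-tail event of probability $z$. For $w,x>0$,
$$
w\,\omega(z)+x(1-z)=\mathbb E[\xi'w\mathbf 1_A+x\mathbf 1_{A^c}]\ge\mathbb E\min\{\xi'w,x\}.
$$
The competitor satisfies $\sum_v(1-F_v^\pi)=\mathbb E\sum_{j\in S}N_j\le\ell$. This remains true for trees with at most $2^\ell$ leaves, because the mean depth of a uniform point is the base-two entropy of the leaf volumes. Hence, for every $x>0$,
$$
\mathcal J_{\ell,B}(\pi)\ge\sum_v\mathbb E\min\{\xi'w_v,x\}-\ell x .
$$
Averaging $x$ over the law of $T$ and subtracting, we obtain
$$
\mathcal J_{n,B}(\pi_{\rm wt})-\mathcal J_{\ell,B}(\pi)\le\Gamma-2\,\mathbb ET, \tag{B.9}
$$
where
$$
\Gamma:=\sum_{j,k}\mathbb E\big[\min\{\xi_jw_{jk},T\}-\min\{\xi'w_{jk},T\}\big].
$$

**Step 2: A covariance formula.** Fix $j$ and condition on the other weights. Write $T(z)$ for the value of $T$ when $\xi_j=z$. This function is continuous and piecewise linear. Almost everywhere, $T'(z)=T(z)/z$ if $J_n=j$, and $T'(z)=0$ otherwise. Moreover,
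$$
\min\{xw,T(y)\}=\min\{xw,T(\lambda)\}+\int_\lambda^{2-\lambda}\mathbf 1\{y>z\}\,\mathbf 1\{xw>T(z)\}\,T'(z)\,dz .
$$
The conditional contribution of digit $(j,k)$ to $\Gamma$ is therefore
$$
\int_\lambda^{2-\lambda}\operatorname{Cov}\big(\mathbf 1\{\xi>z\},\mathbf 1\{\xi>T(z)/w_{jk}\}\big)\,T'(z)\,dz .
$$
When $J_n=j$, we have $T(z)/w_{jk}=4^iz$, with distinct integers $i$ for distinct $k$. The covariance is then
$$
H(\min\{z,4^iz\})\big(1-H(\max\{z,4^iz\})\big).
$$
Let $\delta=1/(2-2\lambda)$ be the density of $\xi$, so that $H(z)\le\delta z$. The covariance is at most $4^i\delta z$ for $i\le0$, and at most $\delta z\,\mathbf 1\{4^iz\le2-\lambda\}$ for $i\ge1$. Summing over $k$ and $j$ gives
$$
\Gamma\le\frac43\,\mathbb ET+\sum_{i\ge1}\sum_{j\in S}\mathbb E\big[T_n;\ J_n=j,\ 4^i\xi_j\le2-\lambda\big]. \tag{B.10}
$$

**Step 3: Rescaling one weight.** Suppose that $J_n=j$, and replace $\xi_j$ by $4^i\xi_j$. The set of scores keeps all its old members. It gains the $i$ new members $4\xi_jw_{j0},\dots,4^i\xi_jw_{j0}$, all of which exceed $T_n$. So the old $T_n$ becomes $T_{n+i}$, and it is still held by $j$. The change of variables $z\mapsto4^iz$ gives
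$$
\mathbb E\big[T_n;\ J_n=j,\ 4^i\xi_j\le2-\lambda\big]\le4^{-i}\,\mathbb E\big[T_{n+i};\ J_{n+i}=j\big].
$$
The sum over $j$ is at most $4^{-i}\,\mathbb ET$. Thus (B.10) gives $\Gamma\le\frac53\,\mathbb ET$, and the right side of (B.9) is negative. Proposition 1 completes the argument. ∎

## Appendix C. Additional proofs and technical details

### C.1. Proof of Proposition 1

The functions $\epsilon_k(x_j)$ of Remark 1 are orthonormal, and $x_j-\frac12=\sum_k2^{-k-2}\epsilon_k(x_j)$. On a leaf, the resolved digits are constant, while the unresolved ones are centered and orthonormal for the uniform law on that leaf. Hence the residual $D=\mu-\mu_{\mathcal T}$ is
$$
D(x)=\sum_{j,k}\beta_j2^{-k-2}\epsilon_k(x_j)\,\mathbf 1\{N_j(x)\le k\}.
$$
Integrating leaf by leaf shows that $12\,\mathbb E\|D\|_{L^2}^2=\sum_vw_vF^\pi_v$. It also shows that the coefficient of $\mathbb ED$ on $\epsilon_k(x_j)$ is $\beta_j2^{-k-2}F^\pi_{jk}$. Independence of the trees gives
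$$
\mathcal R_{\ell,B}(\pi)=12\lambda\,\mathbb E\|D\|_{L^2}^2+12(1-\lambda)\|\mathbb ED\|_{L^2}^2 ,
$$
and Bessel's inequality proves the bound. If the law of $N(x)$ does not depend on $x$, then $\mathbb ED$ lies in the closed span of the $\epsilon_k(x_j)$, and equality holds. ∎

### C.2. Proof of Lemma 1

Let $U$ be a random mask, and set $e_h=0$ for $h\notin S$. Define
$$
V_0(\mathbf k)=\sum_j(k_j)_+,\qquad V_r(\mathbf k)=\mathbb E\min_{h\in U}V_{r-1}(\mathbf k-e_h).
$$
Each mask on the test branch is independent of the test point, the seed and the masks at shallower levels. So $V_{\ell-t}(Q_t)$ is a submartingale under every policy, and it is a martingale if the policy always chooses a minimizer. In particular, $V=V_\ell$.

By induction, each $V_r$ is symmetric and nondecreasing. We claim also that
$$
V_r(\mathbf k-e_i)\le V_r(\mathbf k-e_j)\quad\text{whenever }k_i\ge k_j. \tag{C.1}
$$
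This is clear for $r=0$, and it follows from symmetry when $k_i=k_j$. If $k_i>k_j$, then $(\mathbf k-e_h)_i\ge(\mathbf k-e_h)_j$ for every $h$. The induction hypothesis gives $V_{r-1}(\mathbf k-e_h-e_i)\le V_{r-1}(\mathbf k-e_h-e_j)$. Minimizing over $h\in U$ and averaging proves (C.1).

Parts (i) and (ii) follow from (C.1) and monotonicity. For (iii), evaluate a longest-first policy for $\mathbf k$ against the target $\mathbf k-e_j$. This gives $V(\mathbf k-e_j)\le V(\mathbf k)-\mathbb P(Q_j\ge1)$. ∎

### C.3. Proof of Proposition 2

By (A.3) and Lemma 1(i), for every $x>0$,
$$
\sum_{v:\,w_v\ge x}F_v^{\pi_{\rm gr}}=V(\mathbf k(x))\le\sum_{v:\,w_v\ge x}F_v^\pi .
$$
Integrate with respect to $d\psi(x)$. ∎

### C.4. Proof of Lemma 2

We show that the mixed difference is comparable to the probability that $a$ clears its backlog while $b$ does not. We then compare this probability for $a$ and $a'$. In the first claim we may assume $k_a\ge k_b$.

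Fix a tie-breaking order on $S$, and rank the informative coordinates by decreasing backlog. Given the past, the resulting longest-first policy chooses rank $i$ with probability
$$
p_i=\binom{d-i}{m-1}\Big/\binom dm .
$$
Let $\mathbb P_{ab}$ be the law of the process for an order ending with $a$ and then $b$. Let $\mathbb P_{ba}$ be the law when these two are exchanged.

**Step 1: A formula for the mixed difference.** Backlogs are integers. Hence the first policy is longest-first for both $\mathbf k$ and $\mathbf k-e_b$, and the second is longest-first for both $\mathbf k-e_a$ and $\mathbf k-e_a-e_b$. By Lemma 1(i),
$$
\nabla_a\nabla_bV(\mathbf k)=\mathbb P_{ab}(Q_b\ge1)-\mathbb P_{ba}(Q_b\ge1). \tag{C.2}
$$

Let $Z_t$ record the unordered pair $\{Q_{t,a},Q_{t,b}\}$ and all the other backlogs. Given the full past, its transition probabilities depend only on its current value. They are the same under both laws.

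Call a step a *separation* if $a$ and $b$ are tied and one of them is chosen. Just before it, they occupy consecutive ranks $i$ and $i+1$, determined by $Z$. Given the whole path of $Z$, the one earlier in the tie-breaking order is chosen with probability $p_i/(p_i+p_{i+1})$.

Let $E$ be the event that a separation occurs and that exactly one of $Q_a,Q_b$ is positive. Outside $E$, the indicator of $\{Q_b\ge1\}$ is the same function of the path of $Z$ under both laws. On $E$, the two backlogs never tie after the last separation. So $Q_b\ge1$ exactly when $a$ was chosen at that separation. Write $R,R+1$ for the ranks at that time, and put $r_a:=\mathbb P_{ab}(Q_a\le0<Q_b)$. Then (C.2) gives
$$
\nabla_a\nabla_bV(\mathbf k)=\mathbb E\Big[\frac{p_R-p_{R+1}}{p_R+p_{R+1}};E\Big],\qquad
r_a=\mathbb E\Big[\frac{p_R}{p_R+p_{R+1}};E\Big].
$$

We have $1-p_{R+1}/p_R=(m-1)/(d-R)$. Also $R\le s-1$, and $p_R>0$ forces $R\le d-m+1$. Since $s<m$, it follows that $2R<d$. Therefore
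$$
\frac{m-1}d\,r_a\le\nabla_a\nabla_bV(\mathbf k)\le\frac{2(m-1)}d\,r_a. \tag{C.3}
$$
This proves the first claim.

**Step 2: Comparison of $a$ and $a'$.** By (C.3), it remains to show that $r_a\le r_{a'}$. Let $W_t$ record $Q_{t,b}$ and the multiset of the other backlogs. Given the full past, its transition probabilities depend only on its current value. They agree under $\mathbb P_{ab}$ and $\mathbb P_{a'b}$.

Condition on the path of $W$. Suppose that at some step a coordinate other than $b$ is chosen, with backlog $y$. Let $i,\dots,i'$ be the ranks of the coordinates other than $b$ with that backlog. Under $\mathbb P_{ab}$, if the backlog of $a$ equals $y$, it falls by one with probability $p_{i'}/(p_i+\dots+p_{i'})$. In every other case it does not move. The backlog of $a'$ under $\mathbb P_{a'b}$ has the same conditional transition rule.

These two chains start from $k_a\ge k_{a'}$ and take steps $0$ or $-1$. Run them independently until they meet, and together afterwards. Their order is preserved, so
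$$
\mathbb P_{ab}(Q_a\le0\mid W)\le\mathbb P_{a'b}(Q_{a'}\le0\mid W).
$$
Multiplying by $\mathbf 1\{Q_b>0\}$ and averaging gives $r_a\le r_{a'}$. ∎

### C.5. Proof of Lemma 3

If $m=d$, CART resolves digits in decreasing order of weight, and the claim is immediate.

Assume instead that the coefficients are within a factor of two in magnitude. It suffices to treat digits $v=(i,n)$ and $v'=(j,n')$ whose weights are consecutive distinct values. Then $w_{v'}<w_v\le4w_{v'}$. The case $i=j$ is clear, so let $i\ne j$.

From $4^{n-n'}<\beta_i^2/\beta_j^2\le4$ we get $n\le n'$. The target $\mathbf k=\mathbf k(w_v)$ has $k_i=n+1$ and $k_j=n'$. Hence
$$
V(\mathbf k)\le V(\mathbf k+e_j-e_i)\le V(\mathbf k)+F^{\pi_{\rm gr}}_{v'}-F^{\pi_{\rm gr}}_v .
$$
The first inequality is Lemma 1(ii) at $\mathbf k+e_j$. The second follows by running CART, which attains $V(\mathbf k)$ by (A.3). ∎

### C.6. Proof of Lemma 4

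Call a step *idle* if some backlog is positive but no coordinate with positive backlog lies in the mask. While the total positive backlog equals $z\ge1$, at least $i=\lceil z/K\rceil$ backlogs are positive. A step is then idle with probability at most $(1-\gamma)^i$, and otherwise it reduces the total by one.

The expected number of idle steps at the value $z$ is thus at most $(1-\gamma)^i/\gamma$. Each $i$ corresponds to $K$ values of $z$, so the expected number of all idle steps is at most $K/\gamma^2$. With $M=\sum_j(k_j)_+$, it follows that
$$
\mathbb E\sum_j(Q_j)_+\le(M-\ell)_++K/\gamma^2 .
$$
Finally,
$$
\sum_j|N_j-(k_j)_+|=2\sum_j(Q_j)_++\sum_jN_j-M\le2\sum_j(Q_j)_++\ell-M .
$$
Taking expectations proves the lemma. ∎
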